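\documentclass[12pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\rho}{\varrho}
\DeclareMathOperator{\Int}{INT}
\newcommand{\elin}{e^{\textup{linMC}}_{\textup{prob}}}
\newcommand{\emc}{e^{\textup{MC}}_{\textup{prob}}}

\title{Universal linear Monte Carlo quadrature\\ with sharp confidence rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
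\maketitle

\begin{abstract}
  We consider linear randomized quadrature rules with $n$ nodes for the Sobolev
  spaces $W_p^s(G)$ on a bounded Lipschitz domain $G\subset\R^d$, and ask for
  error bounds that hold with probability at least $1-\delta$.
  For the cube and $s>d/p$, Kunsch proved that a linear rule designed for the given
  smoothness is as good as any non-linear method.
  We determine the order of the minimal error of linear rules, jointly in $n$
  and~$\delta$, for all $s\in\N$ and $1\le p\le\infty$.
  A single family of unbiased rules with positive weights, which we call
  \emph{nested control variates}, attains this order for all $s$, $p$ and $\delta$
  at once, whenever any linear rule improves on the order of the trivial bound.
  The matching lower bounds allow signed weights and rules tuned to~$\delta$.
  As a consequence, linear rules keep up with non-linear methods at all
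  confidence levels if and only if $s\ge d/p$.
\end{abstract}

\textbf{Keywords.\;} Monte Carlo integration; Sobolev functions;
information-based complexity; linear methods; universal algorithms;
confidence intervals.

\section{Introduction}

Let $G\subset\R^d$ be a bounded Lipschitz domain. After a dilation we may assume
that its volume is $|G|=1$. The task is to approximate
\[
  \Int f=\int_G f(x)\,\mathrm{d}x
\]
by a \emph{linear} randomized quadrature rule
$Q(f)=\sum_{i=1}^n w_i f(x_i)$, where the nodes $x_i\in G$ and the weights
$w_i\in\R$ are random variables that do not depend on~$f$.
The \emph{probabilistic error} of $Q$ on an input set $\mathcal{H}$ at
uncertainty $\delta$ is
\[
  e(Q,\delta,\mathcal{H})
  :=\sup_{f\in\mathcal{H}}\,
    \inf\bigl\{\eps>0\colon \P(|Q(f)-\Int f|>\eps)\le\delta\bigr\}.
\]
Its infimum over linear rules with at most $n$ nodes is
$\elin(n,\delta,\mathcal{H})$. The infimum over all randomized methods with at
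most $n$ function values, including adaptive and non-linear ones, is
$\emc(n,\delta,\mathcal{H})$. In both cases the method may be chosen with
knowledge of $\delta$ and $\mathcal{H}$.

Our inputs come from the Sobolev space $W_p^s(G)$ with $s\in\N$ and
$1\le p\le\infty$. Its norm $\|f\|_{W_p^s(G)}$ is the $\ell_p$-norm of the numbers
$\|D^\alpha f\|_{L_p(G)}$ with $|\alpha|_1\le s$, and the semi-norm
$|f|_{W_p^s(G)}$ uses only $|\alpha|_1=s$. We work with the two input sets
\[
  \F:=\{f\colon\|f\|_{W_p^s(G)}\le1\}
  \quad\subset\quad
  \F':=\{f\colon|f|_{W_p^s(G)}\le1\}.
\]
Throughout, we abbreviate
\[
  L:=\log\delta^{-1},\qquad p':=\min\{2,p\},\qquad
  \rho:=\frac sd+1-\frac1p .
\]
We speak of \emph{high} smoothness if $s>d/p$ or $(s,p)=(d,1)$,
of \emph{critical} smoothness if $s=d/p$ and $p>1$,
and of \emph{low} smoothness if $s<d/p$. In the last case we put
$\frac1q:=\frac1p-\frac sd$, so that $q>p$ and $\rho=1-\frac1q$.
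For critical and low smoothness the functions may be unbounded. Point evaluation
causes no difficulty, since our rules have absolutely continuous node
distributions and our lower bounds use continuous inputs only.

Kunsch and Rudolf \cite[Thm~1]{KR19} proved, for all $s$ and $p$, the lower bound
\begin{equation}\label{eq:KR}
  \emc(n,\delta,\F)\succeq\Lambda_0(n,\delta)
  :=n^{-s/d}\cdot\min\{1,L/n\}^{1-1/p'},
\end{equation}
and they matched it for $s>d/p$ with a non-linear method tuned to~$\delta$.
The main theorem of Kunsch \cite[Thm~2.1]{Ku23} states that on the cube, again for
$s>d/p$, the order $\Lambda_0$ is attained by a linear rule called
\emph{stratified control variates} (SCV). This rule needs no knowledge of $\delta$,
but it is built for a given~$s$ and may have negative weights.
For the remaining parameters, \cite[Thm~2.3, Cor~2.6]{Ku23} combines SCV with
Heinrich's randomized interpolation \cite{He08} and obtains the upper bound
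\begin{equation}\label{eq:old}
  n^{-(s/d+1-1/p')}\cdot\delta^{-1/q},
\end{equation}
where at critical smoothness $q$ can be any finite exponent.
The lower bounds in \cite{Ku23} concern either a fixed rule as $\delta\to0$, or SCV
itself, with a gap for $p>2$. Closing this gap, and finding the joint
$(n,\delta)$-dependence for arbitrary linear rules, are posed as open problems in
\cite[Rem~3.4]{Ku23}.

Several other works are close to ours. Applying an unbiased, polynomially exact
formula independently on sub-cubes goes back to Haber \cite{Ha69}.
Chopin and Gerber \cite{CG24} combine stratification with control variates for
$C^s$-functions and obtain sub-Gaussian bounds.
The randomized Frolov rule of Krieg and Novak \cite{KN17}, see also
Ullrich \cite{Ul17}, has optimal mean error for many smoothness classes at once,
but it lacks optimal confidence properties \cite[Sec~4]{KR19}.
Recently, Ercan \cite[Sec~6]{Er26} constructed unbiased rules with equal weights
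from local formulas with matching polynomial moments, and studied their
probabilistic error in the Hilbert scale $H^s$. For $p=2$ and $s>d/2$ our upper
bounds overlap with that work.

In this paper we determine the linear error for all $s$ and $p$. Put
\begin{equation}\label{eq:Lambda}
  \Lambda(n,\delta):=\Lambda_0(n,\delta)+n^{-\rho}\,\Theta(\delta),
  \qquad
  \Theta(\delta):=
  \begin{cases}
    0&\text{for high smoothness,}\\
    L^{1-1/p}&\text{for critical smoothness,}\\
    \delta^{-1/q}&\text{for low smoothness.}
  \end{cases}
\end{equation}
Theorem~\ref{thm:main} states that
\[
  \elin(n,\delta,\F')\asymp\Lambda(n,\delta)
  \qquad\text{and}\qquad
  \elin(n,\delta,\F)\asymp\min\{1,\Lambda(n,\delta)\},
\]
and that the order $\Lambda$ is attained by one family of unbiased rules with
positive weights that depends on nothing but~$G$.
Thus the optimality statement of \cite[Thm~2.1]{Ku23} holds without knowledge
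of~$s$ and on every Lipschitz domain. It also extends to $s=d/p$, and it fails
for every $s<d/p$, see Corollary~\ref{cor:compare}.
For low smoothness and $p\le2$, the bound \eqref{eq:old} turns out to be optimal
among linear rules as long as it is non-trivial. For $p>2$ we gain a factor
$n^{-(1/2-1/p)}$ in front of $\delta^{-1/q}$, and Theorem~\ref{thm:SCV} shows that
SCV cannot achieve this if $s\ge2$. These results answer both questions of
\cite[Rem~3.4]{Ku23}.

Section~\ref{sec:UB} contains the algorithm and the main theorem,
Section~\ref{sec:LB} the lower bounds, and the appendix a concentration inequality.

\textbf{Asymptotic notation:}
Constants $c,C,c_0,c_1,\ldots$ are positive and depend only on $G$, $s$ and $p$;
the values of $c$ and $C$ may change from line to line.
We write $u(n,\delta)\preceq v(n,\delta)$ if $u(n,\delta)\le Cv(n,\delta)$ for all
$n\ge n_0(G,s,p)$ and all $\delta\in(0,\frac14)$, and $u\asymp v$ if this holds
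in both directions. Note that $L>1$ in this range.

\section{Nested control variates}\label{sec:UB}

SCV subtracts a polynomial of fixed degree on each stratum. We use a hierarchy of
strata instead, and fit polynomials of degree $k$ on level~$k$. The point is that
level $k$ changes the control variate only by a super-exponentially small amount.
Hence the levels whose degree is too high for a given integrand do no harm.
Meeting arbitrarily many moment conditions on geometrically growing scales is an
idea familiar from Seeley's extension operator \cite{Se64}.

We measure distances in the maximum norm, write $U(z,t):=z+[-t,t]^d$, and let
$\Pi_k$ be the space of polynomials of total degree at most~$k$.
Since $G$ satisfies a cone condition, there is $\theta\in(0,1]$ with
$|G\cap U(z,t)|\ge\theta\,(2t)^d$ for all $z\in G$ and $0<t\le1$. Put
\[
  \gamma:=8^{d+1}d/\theta\ge64,
  \qquad\text{and fix an integer } b\ge\gamma^6 .
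\]
For $r\in\N_0$ we use the scales $h_k:=b^{k-r}$, $k=0,\ldots,r$.
The strata are a simple version of Christ's cubes \cite{Ch90}.

\begin{lemma}\label{lem:strata}
  There are finite Borel partitions $\B_0,\ldots,\B_r$ of $G$, each refining the
  next, such that every $B\in\B_k$ has a centre $z_B\in G$ with
  \[
    G\cap U(z_B,h_k/4)\subset B\subset B^*:=U(z_B,2h_k),
  \]
  and distinct centres on level $k$ have distance at least $h_k$.
\end{lemma}
\begin{proof}
  Let $\mathcal{Z}_k$ be a maximal $h_k$-separated subset of $G$, and let
  $\sigma_k$ map each point of $G$ to a nearest point of $\mathcal{Z}_k$, with ties
  broken by a fixed order. Let $\B_k$ consist of the fibres of
  $\tau_k:=\sigma_k\circ\cdots\circ\sigma_0$. These partitions are nested, and
  $|\tau_k(x)-x|_\infty\le h_0+\ldots+h_k<2h_k$.
  If $z\in\mathcal{Z}_k$ and $x\in G\cap U(z,h_k/4)$, then, with $\tau_{-1}$ the
  identity, $|\tau_{k-1}(x)-z|_\infty<2h_k/b+h_k/4\le h_k/2$.
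  Hence $\tau_k(x)=z$.
\end{proof}

Comparing volumes, we see that every point lies in at most $5^d$ of the cubes
$B^*$, $B\in\B_k$, and that
\begin{equation}\label{eq:volumes}
  \frac{|B^*|}{|B|}\le\frac{8^d}{\theta},
  \qquad
  4^{-d}h_k^{-d}\le N_k:=\#\B_k\le 2^d\theta^{-1}h_k^{-d}.
\end{equation}
We call the sets $K\in\B_0$ \emph{cells}. For each cell draw two points $X_K$ and
$Y_K$ uniformly from $K$, all independently. For $B\in\B_k$ we use the averages
\[
  M_B f:=\frac1{|B|}\int_B f,
  \qquad
  M_B^Y f:=\frac1{|B|}\sum_{K\subset B}|K|\,f(Y_K),
\]
and $M_B^X$ is defined in the same way.
Let $P_Bf\in\Pi_k$ be the minimizer of $M_B^Y\bigl((f-\pi)^2\bigr)$ over
$\pi\in\Pi_k$. For a cell this is the constant $f(Y_K)$. On the higher levels the
fit is well defined and stable for \emph{every} position of the nodes.
Below, $\|\cdot\|_{B^*}$ is the supremum norm on~$B^*$.

\begin{lemma}\label{lem:LS}
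  Let $1\le k\le r$ and $B\in\B_k$. Then $P_B$ is a well-defined linear projection
  onto $\Pi_k$, and $\|P_Bf\|_{B^*}\le8\gamma^{2k}M_B^Y|f|$.
\end{lemma}
\begin{proof}
  We use the Remez inequality of Brudnyi and Ganzburg \cite{BG73}:
  if $V\subset\R^d$ is a convex body, $E\subset V$ has positive measure, and
  $\pi\in\Pi_k$, then $\sup_V|\pi|\le(4d|V|/|E|)^k\sup_E|\pi|$.

  Given $\pi\in\Pi_k$, let $E$ be the union of the cells $K\subset B$ with
  $\pi(Y_K)^2\le2M_B^Y(\pi^2)$. Then $|E|\ge|B|/2$, so \eqref{eq:volumes} gives
  $4d|B^*|/|E|\le\gamma$.
  Markov's inequality for polynomials yields
  $\|\partial_i\pi\|_{B^*}\le k^2(2h_k)^{-1}\|\pi\|_{B^*}$.
  Cells have diameter at most $4h_0$, so $\pi$ oscillates by at most
  $2dk^2b^{-k}\|\pi\|_{B^*}$ on each cell $K\subset B$. Therefore
  \[
    \|\pi\|_{B^*}\le\gamma^k
      \Bigl(\sqrt{2M_B^Y(\pi^2)}+2dk^2b^{-k}\|\pi\|_{B^*}\Bigr).
  \]
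  As $4dk^2\le\gamma^k$ and $b\ge\gamma^2$, the last term can be absorbed, and
  $\|\pi\|_{B^*}^2\le8\gamma^{2k}M_B^Y(\pi^2)$.
  So $M_B^Y$ induces an inner product on $\Pi_k$, and $P_B$ is well defined.
  For $\pi=P_Bf$, orthogonality gives
  $M_B^Y(\pi^2)=M_B^Y(f\pi)\le\|\pi\|_{B^*}M_B^Y|f|$, and the claim follows.
\end{proof}

Put $P_kf:=\sum_{B\in\B_k}\ind_B\,P_Bf$. With $R_{-1}:=I$, the identity, define
\[
  R_k:=(I-P_0)(I-P_1)\cdots(I-P_k),
  \qquad
  \Delta_k:=R_{k-1}P_k=R_{k-1}-R_k .
\]
Thus $I-R_k=\sum_{j=0}^k\Delta_j$ is the Boolean sum of the projections, and the
coarsest fit is subtracted first. Two properties follow directly from the
definition. Let $B\in\B_k$ and $j\le k$.
\begin{itemize}
  \item[(a)] On $B$, the functions $R_jf$ and $\Delta_jf$ depend only on $f|_B$ and
    on the nodes $Y_K$ with $K\subset B$.
  \item[(b)] If $f$ agrees on $B$ with an element of $\Pi_j$, then $R_jf=0$ on $B$.
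\end{itemize}
Our control variate is the piecewise polynomial $g:=\sum_{k=0}^r\Delta_kf=f-R_rf$,
which depends on $f$ only through the values $f(Y_K)$.
With the stratified sampling rule $S_Xf:=\sum_K|K|f(X_K)$, set
\[
  A^{X,Y}(f):=\Int g+S_X(f-g).
\]
Exchanging the roles of the two samples, as in cross-fitting, we obtain
\emph{nested control variates}:
\begin{equation}\label{eq:NCV}
  Q_n:=\tfrac12\bigl(A^{X,Y}+A^{Y,X}\bigr).
\end{equation}
Here $r$ is the largest integer with $2^{d+1}\theta^{-1}b^{rd}\le n$, so that $Q_n$
has $2N_0\le n$ nodes and $b^{rd}\asymp n$. For the finitely many $n$ that admit no
$r\ge0$, let $Q_n$ be the standard Monte Carlo rule.

The next lemma is the key to both universality and positivity.

\begin{lemma}\label{lem:decay}
  Let $a_k:=b^{-k(k+1)/4}$. For $0\le k\le r$, $B\in\B_k$, and every $f$,
  \[
    \sup_B|\Delta_kf|\le a_k\,M_B^Y|f|.
  \]
\end{lemma}
\begin{proof}
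  We use induction on $k$. The case $k=0$ is clear.
  Let $k\ge1$ and $\pi:=P_Bf$, and let $\widehat\pi$ be the homogeneous part of
  $\pi$ of degree~$k$. For $|v|_\infty\le2h_k$, the coefficient of $t^k$ in
  $\pi(z_B+tv)$ is $\widehat\pi(v)$. Chebyshev's bound for the leading coefficient
  of a polynomial on $[-1,1]$ gives $|\widehat\pi(v)|\le2^{k-1}\|\pi\|_{B^*}$.

  Fix $x\in B$ and put $\pi_x(y):=\widehat\pi(y-x)$.
  Then $\pi-\pi_x\in\Pi_{k-1}$ and $\pi_x(x)=0$, so (a) and (b) imply
  \[
    \Delta_kf(x)=R_{k-1}\pi(x)=R_{k-1}\pi_x(x)=-\sum_{j<k}\Delta_j\pi_x(x).
  \]
  The stratum of level $j$ containing $x$ has diameter at most $4h_j$.
  By homogeneity and Lemma~\ref{lem:LS}, on this stratum we have
  \[
    |\pi_x|\le(2h_j/h_k)^k\,2^{k-1}\|\pi\|_{B^*}
      \le4\,(4\gamma^2)^k\,b^{-(k-j)k}\,M_B^Y|f|.
  \]
  For $j<k$ we also have $a_j/a_k=b^{(k-j)(k+j+1)/4}\le b^{(k-j)k/2}$.
  The induction hypothesis, applied to $\pi_x$, now gives
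  \[
    |\Delta_kf(x)|
      \le4\,(4\gamma^2)^k\sum_{j<k}b^{-(k-j)k/2}\cdot a_kM_B^Y|f|
      \le8\Bigl(\frac{4\gamma^2}{\sqrt b}\Bigr)^k a_kM_B^Y|f|.
  \]
  Since $4\gamma^2/\sqrt b\le4/\gamma\le1/16$, the induction is complete.
\end{proof}

\begin{lemma}\label{lem:weights}
  The rule \eqref{eq:NCV} is unbiased on $L_1(G)$ and exact on $\Pi_r$.
  The weights of $X_K$ and $Y_K$ differ from $|K|/2$ by at most $2b^{-1/2}|K|$.
  In particular, they are positive.
\end{lemma}
\begin{proof}
  We have $A^{X,Y}(f)=S_Xf+(\Int-S_X)g$ with
  $g=\sum_Kf(Y_K)\sum_k\Delta_k\ind_K$.
  So in $A^{X,Y}$ the node $X_K$ has weight $|K|$, and $Y_K$ has weight
  $\sum_k(\Int-S_X)\Delta_k\ind_K$. The term $k=0$ vanishes.
  By Lemma~\ref{lem:decay}, $\Delta_k\ind_K$ is supported in the stratum
  $B\in\B_k$ containing $K$ and is bounded by $a_k|K|/|B|$.
  The weight of $Y_K$ therefore has modulus at most
  $2|K|\sum_{k\ge1}a_k\le4b^{-1/2}|K|$.
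  Averaging with $A^{Y,X}$ gives the claim on the weights. Finally,
  \begin{equation}\label{eq:error}
    A^{X,Y}(f)-\Int f=(S_X-\Int)R_rf .
  \end{equation}
  This is integrable, has conditional mean zero given $Y$, and vanishes for
  $f\in\Pi_r$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
  Let $G\subset\R^d$ be a bounded Lipschitz domain with $|G|=1$, and let
  $(Q_n)_{n\in\N}$ be the family \eqref{eq:NCV} of unbiased linear rules with
  positive weights, which depends only on~$G$.
  Then for every $s\in\N$ and $1\le p\le\infty$, with $\Lambda$ as in
  \eqref{eq:Lambda}, we have
  \begin{gather*}
    e(Q_n,\delta,\F)\asymp e(Q_n,\delta,\F')
      \asymp\elin(n,\delta,\F')\asymp\Lambda(n,\delta),\\
    \elin(n,\delta,\F)\asymp\min\{1,\Lambda(n,\delta)\},
  \end{gather*}
  uniformly in $n\ge n_0(G,s,p)$ and $\delta\in(0,\frac14)$.
\end{theorem}
\begin{proof}
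  \emph{Step 1: Reduction.}
  Let $n$ be so large that $r\ge s-1$. On a bounded Lipschitz domain the
  Bramble--Hilbert lemma \cite[Thm~3.1.1]{Ci78} states that
  \begin{equation}\label{eq:BH}
    \min_{\pi\in\Pi_{s-1}}\|f-\pi\|_{W_p^s(G)}\le C\,|f|_{W_p^s(G)}.
  \end{equation}
  As $Q_n$ is exact on $\Pi_{s-1}$, it follows that
  $e(Q_n,\delta,\F)\asymp e(Q_n,\delta,\F')$.
  So let $f\in\F$. By Stein's extension theorem \cite[Ch.~VI, Thm~5]{St70} we may
  regard $f$ as a function on $\R^d$ with $\|f\|_{W_p^s(\R^d)}\le C$.

  \emph{Step 2: Local approximation.}
  For a random variable $Z$ let
  \begin{equation}\label{eq:Psi}
    \|Z\|_\Psi:=\inf\{\lambda>0\colon\E\Psi(|Z|/\lambda)\le1\},
  \end{equation}
  where $\Psi(t)=t^q$ for low smoothness and $\Psi(t)=\exp(t^{p/(p-1)})-1$ for
  critical smoothness. For high smoothness let $\Psi=0$ on $[0,1]$ and
  $\Psi=\infty$ beyond, which gives the essential supremum.
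  Write $\|u\|_{\Psi,V}$ for this norm with respect to the uniform distribution on
  a set~$V$. The embedding theorems of Sobolev and Trudinger
  \cite[Thms~4.12 and~8.27]{AF03} state that
  $\|u\|_{\Psi,[0,1]^d}\le C\|u\|_{W_p^s([0,1]^d)}$ in all three regimes.
  Combine this with \eqref{eq:BH} on the unit cube and rescale to $B^*$, where
  $B\in\B_k$. We obtain $\pi_B\in\Pi_{s-1}$ such that $u_B:=f-\pi_B$ satisfies
  \begin{equation}\label{eq:local}
    \|u_B\|_{\Psi,B}\le\frac{|B^*|}{|B|}\,\|u_B\|_{\Psi,B^*}
      \le C\,h_k^{s-d/p}\,|f|_{W_p^s(B^*)}.
  \end{equation}
  The first inequality holds because $\Psi$ is convex with $\Psi(0)=0$.
  By Jensen's inequality,
  $\E\Psi(M_B^Y|u|/\lambda)\le M_B\Psi(|u|/\lambda)$, and the same holds with
  $M_B^X$ or $M_B$ in place of $M_B^Y$. Hence
  \begin{equation}\label{eq:Jensen}
    \bigl\|M_B^X|u|\bigr\|_\Psi,\
    \bigl\|M_B^Y|u|\bigr\|_\Psi,\
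    \bigl\|M_B|u|\bigr\|_\Psi\ \le\ \|u\|_{\Psi,B}.
  \end{equation}

  \emph{Step 3: One level.}
  Write $R_r=\sum_{k=s-1}^rT_k$ with $T_{s-1}:=R_{s-1}$ and $T_k:=-\Delta_k$ for
  $k\ge s$. By \eqref{eq:error},
  \[
    A^{X,Y}(f)-\Int f=\sum_{k=s-1}^r\sum_{B\in\B_k}Z_B,
    \qquad Z_B:=|B|\,(M_B^X-M_B)(T_kf).
  \]
  For fixed $k$ the variables $Z_B$ are independent by (a), and they have
  conditional mean zero given~$Y$.
  By (b), each $T_k$ annihilates $\Pi_{s-1}$, so we may replace $f$ by $u_B$ in
  $Z_B$. For $k\ge s$, Lemma~\ref{lem:decay} gives
  $|Z_B|\le2a_k|B|\,M_B^Y|u_B|$.
  For $k=s-1$ we write $R_{s-1}=I-\sum_{j<s}\Delta_j$ and apply the lemma on all
  sub-strata of~$B$. Since $\sum_ja_j\le2$, this gives
  \[
    |Z_B|\le|B|\bigl(M_B^X|u_B|+M_B|u_B|+4M_B^Y|u_B|\bigr).
  \]
  In both cases, \eqref{eq:local} and \eqref{eq:Jensen} imply
  \[
    \|Z_B\|_\Psi\le\beta_B:=C\,a_k\,h_k^{d\rho}\,|f|_{W_p^s(B^*)}.
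  \]
  The bounded overlap of the cubes $B^*$ and \eqref{eq:volumes} yield
  $\|(\beta_B)_{B\in\B_k}\|_{\ell_p}\le Ca_kN_k^{-\rho}$.
  Put $\delta_k:=2^{-k-2}\delta$. By Lemma~\ref{lem:conc}, with probability at
  least $1-\delta_k$,
  \begin{equation}\label{eq:level}
    \Bigl|\sum_{B\in\B_k}Z_B\Bigr|\le C\,a_k\,\Lambda(N_k,\delta_k).
  \end{equation}

  \emph{Step 4: Summation.}
  For $u,v\ge1$ we have $\log(v/\delta)\le vL$, and hence
  $\Lambda(n/u,\delta/v)\le u^{s/d+1}\,v\,\Lambda(n,\delta)$.
  Moreover $1\le n/N_k\le Cb^{kd}$. So, with probability at least $1-\delta/2$,
  \[
    |A^{X,Y}(f)-\Int f|
      \le C\,\Lambda(n,\delta)\sum_{k=0}^\infty b^{-k(k+1)/4}\,(2b^{s+d})^k .
  \]
  The series converges for every~$s$. The same bound holds for $A^{Y,X}$, and thus
  $e(Q_n,\delta,\F)\preceq\Lambda(n,\delta)$.
  The zero rule has error at most $1$ on $\F$. This completes the upper bounds.

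  \emph{Step 5: Lower bounds.}
  The term $\Lambda_0\le1$ is covered by \eqref{eq:KR}. The term $n^{-\rho}\Theta$,
  truncated at $1$ in the case of $\F$, is covered by Theorem~\ref{thm:low} for low
  smoothness and $\delta\le\delta_0$, and by Theorem~\ref{thm:crit} for critical
  smoothness and $L\ge c_3n$. In all other cases
  $n^{-\rho}\Theta\preceq\Lambda_0$, because $p'\le p$.
\end{proof}

\begin{corollary}\label{cor:compare}
  If $s\ge d/p$, then
  \[
    \elin(n,\delta,\F)\asymp\emc(n,\delta,\F)\asymp\min\{1,\Lambda(n,\delta)\}.
  \]
  If $s<d/p$ and $a>0$, then the ratio $\elin(n,n^{-a},\F)/\emc(n,n^{-a},\F)$
  stays bounded as $n\to\infty$ if and only if
  $a\le q\,\bigl(\frac1{p'}-\frac1p\bigr)$.
\end{corollary}
\begin{proof}
  For $s\ge d/p$, the lower bounds used in Step~5 hold for all methods.
  Let $s<d/p$ and $\delta=n^{-a}$, so that $n^{-\rho}\Theta=n^{-\rho+a/q}$.
  If $a$ satisfies the condition, this is at most
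  $n^{-(s/d+1-1/p')}\preceq\Lambda_0$, and \eqref{eq:KR} applies.
  Otherwise, take the median of $O(\log n)$ independent copies of $Q_{n_1}$, with
  $n_1$ of order $n/\log n$. By Theorem~\ref{thm:main} at uncertainty $\frac18$ and
  the median trick \cite[Thm~2]{KR19}, its error at uncertainty $n^{-a}$ is
  $O\bigl((\log n/n)^{s/d+1-1/p'}\bigr)$. This is smaller than
  $\min\{1,n^{-\rho+a/q}\}$ by a power of~$n$.
\end{proof}

\begin{remark}[Equal weights]
  On the cube, the $b$-adic sub-cubes satisfy the conclusion of
  Lemma~\ref{lem:strata}. Then all weights of $Q_n$ lie within a factor
  $1\pm4b^{-1/2}$ of a common value, and $b$ may be as large as we like.

  If an upper bound $s\le t+1$ is known, exactly equal weights are possible.
  We randomize the classical passage from spherical designs to Chebyshev
  quadrature. By \cite{SZ84} there are points $v_1,\ldots,v_M$ on the sphere $S^2$
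  whose average reproduces the spherical mean of every polynomial of degree at
  most~$t$. Let $V$ be uniform on $S^2$. By Archimedes' theorem, each node
  $\frac12(1+\langle v_i,V\rangle)$ is uniform on $[0,1]$, and the equal-weight rule
  on these nodes is exact up to degree~$t$.
  Use a tensor product of $d$ independent such rules, independently on each of
  $m^d$ congruent sub-cubes~$B$. The local errors are independent and centred, with
  $\|Z_B\|_\Psi\le2|B|\,\|u_B\|_{\Psi,B}$. Hence \eqref{eq:local} and
  Lemma~\ref{lem:conc} give the order $\Lambda(n,\delta)$, with $n=(Mm)^d$, for all
  $s\le t+1$ and all~$p$. Here the constants also depend on $t$ and $M$.
\end{remark}

\begin{remark}[Constants]
  Theorem~\ref{thm:main} is a statement about orders. The base $b$ was chosen to
  keep the proofs short and is far too large for computations, so we report no
  numerical experiments. Positive cubature weights from least squares fits were
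  obtained earlier, for independent identically distributed nodes, by Migliorati
  and Nobile \cite{MN22}.
\end{remark}

\section{Lower bounds for low and critical smoothness}\label{sec:LB}

As in \cite[Sec~3]{Ku23}, the source of error is a narrow peak that is hit with
probability about~$\delta$. The obstacle to a bound that is uniform over all rules
is that nodes may cluster and their weights may cancel. We therefore test a rule
on all scales at once, with bumps that satisfy a refinement equation.

Let $\psi$ be the $d$-fold tensor product of the cardinal B-spline of degree $s$.
Put $\psi_{j,k}(x):=\psi(2^jx-k)$ for $j\in\N_0$ and $k\in\Z^d$, and
$\kappa:=(s+2)^d$. We use the following standard facts, see \cite[Ch.~5]{DL93}.
\begin{itemize}
  \item The $\psi_{j,k}$ are continuous and non-negative, with
    $\sum_k\psi_{j,k}=1$ and $\int_{\R^d}\psi_{j,k}=2^{-jd}$.
    Each support has volume at most $\kappa2^{-jd}$. On a half-open dyadic cube of
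    side $2^{-j}$, all but at most $\kappa$ of the $\psi_{j,k}$ vanish.
  \item We have $|D^\alpha\psi_{j,k}|\le C2^{js}$ for $|\alpha|_1\le s$, and thus
    $\|\psi_{j,k}\|_{W_p^s(G)}\le c_02^{j(s-d/p)}$.
  \item We have $\psi_{j,k}=\sum_l\mu_{l-2k}\,\psi_{j+1,l}$ with
    $\mu_l=\prod_{i=1}^d2^{-s}\binom{s+1}{l_i}\ge0$. Exactly $\kappa$ of the
    $\mu_l$ are non-zero, and $\sum_k\mu_{l-2k}=1$ for each~$l$.
\end{itemize}
Fix $c_1\in\N$ such that $G$ is covered by $c_1$ dyadic unit cubes, and hence by
$c_12^{jd}$ dyadic cubes of side $2^{-j}$.

\begin{theorem}\label{thm:low}
  Let $s<d/p$. There are $c>0$ and $\delta_0\in(0,\frac14)$ such that the following
  holds for all $n\in\N$, all $\delta\in(0,\delta_0]$, and every linear rule $Q$
  with at most $n$ nodes. If $\P(|Q(1)|\ge\frac12)\ge\frac34$, then
  \[
    e(Q,\delta,\F)\ge c\,n^{-\rho}\,\delta^{-1/q}.
  \]
  Otherwise, $e(Q,\delta,\F)\ge\frac12$ and $e(Q,\delta,\F')=\infty$.
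\end{theorem}
\begin{proof}
  The second assertion follows since $1\in\F$ and $\F'$ contains all constants.
  For the first, let $\eps>e(Q,\delta,\F)$ and consider the random linear
  functional $\nu:=Q-\Int$. Put $t_j:=c_0\,\eps\,2^{-jd/q}$ and
  \[
    I_j:=\{k\colon|\nu(\psi_{j,k})|>t_j\},
    \qquad
    \chi_j:=\sum_{k\in I_j}\psi_{j,k}.
  \]
  By the choice of $\eps$, we have $\P(k\in I_j)\le\delta$ for each~$k$. At most
  $\kappa c_12^{jd}$ splines of level $j$ do not vanish on $G$, so
  \begin{equation}\label{eq:bad}
    \E\#I_j\le C\,\delta\,2^{jd}.
  \end{equation}
  Call $\psi_{j,k}$ \emph{good} if $k\notin I_j$. For every realization of $Q$, a
  combination of $M$ good splines of level $j$ with coefficients in $[0,1]$ is
  mapped by $\nu$ into $[-Mt_j,Mt_j]$.

  To compare consecutive levels, let
  \[
    V_j:=I_j\cup\{k\colon\mu_{l-2k}\ne0\text{ for some }l\in I_{j+1}\},
    \qquad
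    \widetilde\chi_j:=\sum_{k\in V_j}\psi_{j,k}.
  \]
  Then $\#V_j\le\#I_j+\kappa\#I_{j+1}$, and $\widetilde\chi_j-\chi_j$ is a sum of at
  most $\#V_j$ good splines of level~$j$.
  On the next level, $\widetilde\chi_j=\sum_l\lambda_l\psi_{j+1,l}$ with
  $\lambda_l=\sum_{k\in V_j}\mu_{l-2k}\in[0,1]$.
  At most $\kappa\#V_j$ of these coefficients are non-zero, and $\lambda_l=1$ for
  $l\in I_{j+1}$. So $\widetilde\chi_j-\chi_{j+1}$ involves only good splines of
  level $j+1$. Together with \eqref{eq:bad} this gives
  \begin{equation}\label{eq:step}
    \E|\nu(\chi_{j+1}-\chi_j)|
      \le(t_j+\kappa t_{j+1})\,\E\#V_j
      \le C\,\eps\,\delta\,2^{jd\rho}.
  \end{equation}

  Choose $J$ with $n/\delta\le2^{Jd}<2^dn/\delta$. Let $\chi^*$ be the sum of
  $\chi_J$ and of all good splines of level $J$ that are non-zero at some node
  of~$Q$. There are at most $\kappa n$ of the latter.
  Since $\chi^*=1$ at all nodes,
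  \[
    Q(1)=Q(\chi^*)
      =\Int\chi^*+\nu(\chi^*-\chi_J)
        +\sum_{j=0}^{J-1}\nu(\chi_{j+1}-\chi_j)+\nu(\chi_0).
  \]
  On the event $\{I_0=\emptyset\}$ the last term vanishes, and hence
  \[
    |Q(1)|\le\Gamma:=(\#I_J+\kappa n)\,2^{-Jd}+\kappa nt_J
      +\sum_{j=0}^{J-1}|\nu(\chi_{j+1}-\chi_j)|.
  \]
  From \eqref{eq:bad}, \eqref{eq:step}, and $\rho=1-1/q>0$ we get
  \[
    \E\Gamma\le C\,\delta+C\,\eps\,n^{\rho}\,\delta^{1/q}.
  \]
  Choose $\delta_0$ so small that the first summand is at most $\frac18$ and, by
  \eqref{eq:bad}, that $\P(I_0\ne\emptyset)\le\frac14$.
  Then $\P(\Gamma\ge\frac12)\ge\frac12$, so $\E\Gamma\ge\frac14$.
  It follows that $C\eps n^{\rho}\delta^{1/q}\ge\frac18$, which is the claim.
\end{proof}

At critical smoothness the second term of $\Lambda$ matters only when $L$ exceeds
$n$. In that range it is a lower bound for all methods. The proof uses a spline
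version of the logarithmic cut-off functions known from Moser's work \cite{Mo71}.

\begin{theorem}\label{thm:crit}
  Let $s=d/p$ and $p>1$. There are $c,c_3>0$ such that for all $n\in\N$ and
  $L\ge c_3n$,
  \[
    \emc(n,\delta,\F')\ge c\,n^{-1}L^{1-1/p},
    \qquad
    \emc(n,\delta,\F)\ge c\,\min\{1,n^{-1}L^{1-1/p}\}.
  \]
\end{theorem}
\begin{proof}
  Let $j_0$ be minimal with $2^{j_0d}\ge2\kappa n$. Put
  $c_2:=2^{d+1}e\,c_1\kappa$, $c_3:=\log(2^{d+2}c_2)$,
  $\ell:=\lfloor L/(c_3n)\rfloor\ge1$, and $J:=j_0+\ell$.
  Cover $G$ by $M=c_12^{Jd}$ dyadic cubes of side $2^{-J}$.
  The number of ways to select $n$ of them is
  \[
    \binom Mn\le\Bigl(\frac{eM}{n}\Bigr)^n\le(c_22^d)^{\ell n}\le\frac1{4\delta}.
  \]
  Consider any method with at most $n$ function values. By the pigeonhole
  principle, there is a union $E$ of $n$ cubes such that, on an event $\Omega_0$ of
  probability at least $4\delta$, all nodes used for the zero input lie in~$E$.

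  For $j_0<j\le J$, let $\chi_j$ be the sum of those $\psi_{j,k}$ that do not vanish
  identically on~$E$. There are at most $\kappa n$ of them. Hence $\chi_j=1$ on
  $E$, $\Int\chi_j\le\frac12$, and the support $E_j$ of $\chi_j$ has volume at most
  $\kappa^2n2^{-jd}$. The function
  \[
    f:=1-\frac1\ell\sum_{j=j_0+1}^J\chi_j
  \]
  vanishes on $E$ and satisfies $0\le f\le1$ and $\Int f\ge\frac12$.
  For $|\alpha|_1=s$, summing a geometric series gives
  $|D^\alpha f|\le C\ell^{-1}\max_j2^{js}\ind_{E_j}$. Since $sp=d$,
  \[
    |f|_{W_p^s(G)}^p\le C\ell^{-p}\sum_{j=j_0+1}^J2^{jd}|E_j|\le C\,n\,\ell^{1-p}.
  \]
  Thus $|f|_{W_p^s(G)}\le C/\lambda$ with $\lambda:=n^{-1}L^{1-1/p}$. By
  \eqref{eq:BH} and the equivalence of norms on $\Pi_{s-1}$, we also have
  $\|f\|_{W_p^s(G)}\le C(1+1/\lambda)$.

  On $\Omega_0$, the method uses the same nodes and returns the same output for the
  inputs $0$, $tf$, and $-tf$, for every $t>0$. For one of the two signs its error
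  is therefore at least $t/2$ with probability at least $2\delta$.
  Take $t=c\lambda$ for $\F'$ and $t=c\min\{1,\lambda\}$ for~$\F$.
\end{proof}

We finally show that for $p>2$ the improvement over \eqref{eq:old} requires a
change of algorithm. Let us recall the low smoothness version $A_{m,s}^{\rm SCV}$
of SCV from \cite{Ku23}. Fix points $y_1,\ldots,y_D\in[0,1]^d$ that are unisolvent
for $\Pi_{s-1}$, and draw one shift $\xi$ uniformly from $[0,1]^d$.
On each of $m^d$ congruent sub-cubes, the control variate interpolates $f$ at the
points with local coordinates $\frac12(y_i+\xi)$. The residual is averaged over $D$
independent uniform points per sub-cube, so $n=2Dm^d$.

\begin{theorem}\label{thm:SCV}
  Let $G$ be the unit cube, $s\ge2$, and $2\le p<d/s$.
  There are $c,\delta_1>0$, which may also depend on the points $y_i$, such that for
  all $m\in\N$ and $\delta\in(0,\delta_1]$,
  \[
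    e(A_{m,s}^{\rm SCV},\delta,\F)\ge c\,n^{-(s/d+1/2)}\,\delta^{-1/q}.
  \]
\end{theorem}
\begin{proof}
  Let $\xi_0:=(\frac12,\ldots,\frac12)$ and
  $z:=\frac12(y_1+\xi_0)\in[\frac14,\frac34]^d$.
  Take a smooth function $0\le\eta\le1$ that equals $1$ on $[-1,1]^d$ and is
  supported in $[-2,2]^d$. For small $\sigma>0$ put
  $\eta_\sigma(x):=\eta((x-z)/\sigma)$ and
  \[
    f(x):=H\sum_{i\in\{0,\ldots,m-1\}^d}\eta_\sigma(mx-i),
    \qquad H:=c\,m^{-s}\sigma^{-d/q}.
  \]
  By scaling, $f\in\F$ if $c$ is small enough.
  The event $|\xi-\xi_0|_\infty\le\sigma$ has probability $(2\sigma)^d$.
  On this event, for small $\sigma$, the function $f$ equals $H$ at the first
  interpolation node of every sub-cube and vanishes at the others.
  In local coordinates the control variate is then $H\pi_1(2x-\xi)$, where $\pi_1$
  is the Lagrange polynomial of $y_1$. It is not constant because $s\ge2$.

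  Given such a $\xi$, the error is $H$ times the average of $n/2$ independent
  copies of $W-\E W$. Here $W=\eta_\sigma(V)-\pi_1(2V-\xi)$ with $V$ uniform on the
  cube. We have $|W|\le C$, and the standard deviation of $W$ is at least
  $c-(4\sigma)^{d/2}\ge c/2$ for small~$\sigma$.
  So the average has second moment at least $c/n$ and fourth moment at most
  $C/n^2$. By the Paley--Zygmund inequality, the error exceeds $c_4Hn^{-1/2}$ with
  conditional probability at least~$c_5$.
  Choosing $\sigma$ with $c_5(2\sigma)^d=2\delta$ completes the proof.
\end{proof}

\begin{remark}
  For $s\ge2$, the bound \eqref{eq:old} is thus the true order of SCV also when
  $p>2$. The loss comes from the common shift, which hits the peaks in all
  sub-cubes simultaneously. For $s=1$ the constant control variates cancel and SCV
  is plain stratified sampling. Its local errors are independent, so
  \eqref{eq:local} and Lemma~\ref{lem:conc} give the order $\Lambda(n,\delta)$.
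  In that case it is the analysis in \cite{Ku23} that could be improved.
\end{remark}

\appendix

\section{Stochastic inequalities}

The following lemma collects the tail bounds we need. Its bounded case is
Hoeffding's inequality together with the $\ell_p$-version \cite[Lem~A.1]{Ku23}.
Bounds like the one in the critical case are known from Gluskin and
Kwapie\'n \cite{GK95}. The case of low smoothness follows from classical
inequalities.

\begin{lemma}\label{lem:conc}
  Let $Z_1,\ldots,Z_N$ be independent centred random variables with
  $\|Z_i\|_\Psi\le\beta_i$, where the norm is given by \eqref{eq:Psi}.
  For $\delta\in(0,\frac14)$, with probability at least $1-\delta$,
  \[
    \Bigl|\sum_{i=1}^NZ_i\Bigr|
      \le C\,\|\beta\|_{\ell_p}
        \Bigl(N^{1-1/p}\min\{1,L/N\}^{1-1/p'}+\Theta(\delta)\Bigr)
      =C\,\|\beta\|_{\ell_p}\,N^\rho\,\Lambda(N,\delta).
  \]
\end{lemma}
\begin{proof}
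  We may assume that all $\beta_i$ are positive. Put $S:=\sum_iZ_i$ and
  $W_i:=Z_i/\beta_i$. By H\"older's inequality,
  \begin{equation}\label{eq:Hoelder}
    L^{1-1/p'}\|\beta\|_{\ell_{p'}}\le\|\beta\|_{\ell_p}\cdot
    \begin{cases}
      N^{1-1/p}(L/N)^{1-1/p'}&\text{if }L\le N,\\
      L^{1-1/p}&\text{if }L>N.
    \end{cases}
  \end{equation}

  \emph{High smoothness.}
  Here $|W_i|\le1$, so Hoeffding's lemma and the trivial bound give
  $\log\E e^{\lambda W_i}\le\min\{\lambda^2,|\lambda|\}\le|\lambda|^{p'}$.
  For $\lambda:=L^{1/p'}/\|\beta\|_{\ell_{p'}}$ we obtain
  $\P(|S|>3L/\lambda)\le2e^{-2L}\le\delta$.
  By \eqref{eq:Hoelder} this settles the case $L\le N$.
  For $L>N$ use $|S|\le\|\beta\|_{\ell_1}\le N^{1-1/p}\|\beta\|_{\ell_p}$.

  \emph{Critical smoothness.}
  Here $\E\exp(|W_i|^{p/(p-1)})\le2$.
  For $|\lambda|\ge1$, Young's inequality gives
  $\E e^{\lambda W_i}\le2e^{|\lambda|^p}$.
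  For $|\lambda|\le1$ we have
  $\E e^{\lambda W_i}\le1+\lambda^2\E\bigl(W_i^2e^{|W_i|}\bigr)\le1+C\lambda^2$.
  Altogether, $\log\E e^{\lambda W_i}\le C(|\lambda|^{p'}+|\lambda|^p)$. With
  \[
    \lambda:=\min\bigl\{L^{1/p'}/\|\beta\|_{\ell_{p'}},\
                         L^{1/p}/\|\beta\|_{\ell_p}\bigr\}
  \]
  we get $\log\E e^{\pm\lambda S}\le2CL$, and thus
  $\P(|S|>(2C+2)L/\lambda)\le\delta$.
  The claim follows from \eqref{eq:Hoelder} and
  $L/\lambda\le L^{1-1/p'}\|\beta\|_{\ell_{p'}}+L^{1-1/p}\|\beta\|_{\ell_p}$.

  \emph{Low smoothness.}
  Here $\E|Z_i|^q\le\beta_i^q$ and $\|\beta\|_{\ell_q}\le\|\beta\|_{\ell_p}$.
  If $q\le2$, the inequality $\E|S|^q\le2\sum_i\E|Z_i|^q$ of von Bahr and
  Esseen \cite{vBE65} and Markov's inequality suffice.
  If $q>2$, the Fuk--Nagaev inequality \cite[Cor~1.8]{Na79} states that
  \[
    \P(|S|>t)\le C\,t^{-q}\sum_i\E|Z_i|^q
      +2\exp\Bigl(-\frac{t^2}{C\sum_i\E Z_i^2}\Bigr).
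  \]
  Hence $|S|\le C\bigl(\delta^{-1/q}\|\beta\|_{\ell_p}+\sqrt L\,\|\beta\|_{\ell_2}\bigr)$
  with probability at least $1-\delta$.
  To bound the last term, use $\|\beta\|_{\ell_2}\le\|\beta\|_{\ell_p}$ if $p<2$ and
  \eqref{eq:Hoelder} if $p\ge2$, together with $1<L\le q\,\delta^{-1/q}$.
\end{proof}

\end{document}
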